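# Lower Bounds for Variable Group Selection with Unequal Group Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a small group of regression variables can be selected at a signal strength governed by its own size when much larger groups are present. The Group-OMP guarantee of Lozano, Świrszcz and Abe requires strength of order $\sigma\sqrt{d\ln d}$, where $d$ is the total number of variables. We show that no penalty for group size lowers this below order $\sigma\sqrt d$, even for single variables and nearly orthogonal designs.

We then consider arbitrary procedures, for models with groups of sizes $1$ and $b$. Suppose that all but a fraction $b^{-\phi}$ of the true groups are single variables of strength at least $\sigma b^\gamma$, where $\gamma,\phi>0$. For polynomially bounded models that have a restricted isometry property in levels, exhaustive search finds almost all true groups. A polynomial-time method does so if $2\gamma+\phi>1/2$. Assuming the planted clique conjecture, none does if $2\gamma+\phi<1/2$. Assuming the bipartite version of the conjecture, hardness persists for $\gamma+2\phi<1/4$ even when the Exact Recovery constant of Group-OMP tends to zero.

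## 1 Introduction

Natural groups of explanatory variables often differ greatly in size. One regression may contain single measurements alongside factors with many levels or long basis expansions. A large group collects more noise than a small one, so it must carry more signal to be detected. We study whether it also raises the signal required of the small groups.

Lozano, Świrszcz and Abe [11], extending [13, 15], analyzed Group Orthogonal Matching Pursuit (Group-OMP) under two conditions on the design. These are an Exact Recovery Condition $\mu<1$ and an eigenvalue condition $\rho>0$, both recalled in Section 3.1. Their Theorem 2 shows that, with probability at least $1-2\eta$, Group-OMP selects no false group and misses at most twice the number of *weak* groups. A true group counts as weak if its coefficient norm is below a threshold of order

$$\frac{\sigma\sqrt{d\ln(2d/\eta)}}{\rho(1-\mu)}.\tag{1}$$

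Their Theorem 3 deduces exact recovery when no group is weak. The threshold is the same for every group, and the authors suggest studying a selection step that penalizes group size.

The present paper examines how far such an improvement can go.

- **Penalties.** With any penalty for group size, single variables can still require strength of order $\sigma\sqrt d$ (Theorem 1).
- **Unlimited computation.** Under the conditions of [11], the number of errors can be kept to four times the number of weak groups, with a threshold of order $\sigma d_j^{1/4}$ for a group of size $d_j$. Here we suppress logarithms and the dependence on $\mu,\rho$ (Theorem 3).
- **Polynomial time.** Under planted clique conjectures, no efficient procedure has that guarantee, even as $\mu\to0$ and $\rho\to1$. A vanishing fraction of weak large groups can hide essentially all the strong small ones (Theorem 2, our main result).
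- **Sharpness.** Under a restricted isometry property in levels, an efficient procedure matches the lower bound in the exponent (Theorem 4 and Corollary 1).

Related work includes coherence-based guarantees for greedy group selection [2], the fourth-root threshold for orthogonal groups of equal size [5], and the analysis of exhaustive search without groups [14]. The computational lower bounds for sparse regression in [8, 9, 16] rely on ill-conditioned designs, whereas ours are nearly isometric on models of the true size. Our design is a group analogue of the constructions in which many small coefficients conceal a larger one [6]. The conversion of graphs into Gaussian data follows [4, 12].

Section 2 describes the procedures. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 discusses what remains open.

## 2 Group Selection Procedures

Let $y=f+\nu$, where $f=X\bar\beta$, $X\in\mathbb R^{n\times d}$, and $\nu\sim N(0,\sigma^2I)$ with $\sigma$ known. The columns form disjoint groups $X_1,\dots,X_J$ of sizes $d_j$, with $X_j^*X_j=I$. The groups in $S=\{j:\bar\beta_j\ne0\}$ are *good* and the others are *bad*. A group of size one is a *singleton*.

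For a set $T$ of groups, $X_T$ collects their columns, $d(T)$ counts those columns, and $P_T$ projects onto their span. Unmarked norms are Euclidean or spectral. As in [11], we score an output $\hat S$ by
$$F_1=\frac{2|\hat S\cap S|}{|\hat S|+|S|}=1-\frac{|\hat S\triangle S|}{|\hat S|+|S|}.$$

Having selected $T$, Group-OMP adds the group with the largest correlation $\|X_j^*(I-P_T)y\|$. A *size-penalized Group-OMP* may use any selection rule that never passes over a group of the same size with strictly larger correlation. This covers additive and multiplicative penalties for size, even if they depend on the data or the iteration.

The upper bounds use two further procedures. Define
$$\psi(r,x)=(\sqrt{rx}+x)^{1/2},\qquad \hat N_\sigma(M,y)=\big(\|My\|^2-\sigma^2\|M\|_F^2\big)_+^{1/2}.$$
The second quantity estimates $\|Mf\|$. Divide the groups into *classes* according to $\lfloor\log_2d_j\rfloor$, and let $g$ be the number of nonempty classes. A *budget* gives an upper bound $m_c$ on the number of good groups in each class $c$.

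The method in Figure 1 is exhaustive. The method in Figure 2 is a variant of Hard Thresholding Pursuit [7] that uses debiased norms and Gaussian cloning of the response [4].

> **Input:** $X,y,\sigma$, a family $\mathcal V$ of sets of groups, and $L>0$.
>
> Accept $T\in\mathcal V$ if, for all $\emptyset\ne A\subseteq U$ with $U\cap T=\emptyset$,
> $$\hat N_\sigma\big(P_{T\cup U}-P_{T\cup(U\setminus A)},\,y\big)\le5\sigma\psi(d(A),|U|L).$$
> **Output:** an accepted set with the fewest groups, or $\emptyset$ if none is accepted.

Figure 1: Method *Search*

> **Input:** $X,y,\sigma$, a budget, levels $\tau_j$ that are constant on classes, and an integer $p\ge1$.
>
> **Initialization:** $I_0=\emptyset$. Draw independent $z_1,\dots,z_p\sim N(0,I)$, with average $\bar z$, and set $y_t=y+\sigma\sqrt p\,(z_t-\bar z)$.
>
> **For** $t=1,\dots,p$:
> 1. For $j\in I_{t-1}$, let $M_j$ be the block of rows of $X_{I_{t-1}}^+$ belonging to $j$. For other $j$, let $M_j=X_j^*(I-P_{I_{t-1}})$.
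> 2. Compute the scores $\hat u_j=\hat N_{\sigma\sqrt p}(M_j,y_t)$.
> 3. Form $I_t$ from the groups with $\hat u_j>2\tau_j$. If class $c$ has more than $m_c$ of them, keep its $m_c$ highest scores.
>
> **Output:** $I_p$.

Figure 2: Method *Pursuit*

## 3 Lower Bounds

### 3.1 Notation

The quantities used in [11] are
$$\mu(T)=\max_{j\notin T}\ \max_{\|v\|=1}\ \sum_{i\in T}\|(X_T^+X_jv)_i\|,\qquad \mu=\mu(S),\qquad\rho=\lambda_{\min}(X_S^*X_S),$$
where $^+$ denotes the pseudoinverse and an empty maximum is zero.

Given a budget, let $\delta$ be the maximum of $\|X_T^*X_T-I\|$ over sets $T$ with at most $3m_c$ groups in each class $c$. This is a group version of the restricted isometry constant in levels [1]. Note that $\rho\ge1-\delta$.

### 3.2 The Greedy Case

The first theorem shows that the dependence on $d$ in (1) is tight up to its logarithm for singletons, whatever penalty is used.

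**Theorem 1.** *Fix $\xi\in(0,1/4]$. There are $c>0$ and, for all large $b$, a model with $n=d=4b+1$ and group sizes $1$ and $b$, such that:*

1. *$\|X^*X-I\|\le3\xi$ and $\mu\le2\xi$.*
2. *Good singletons have $|\bar\beta_j|\ge c\sigma\sqrt d$, and the other good groups have $\|\bar\beta_j\|\ge c\sigma d$.*
3. *With probability tending to one, every size-penalized Group-OMP selects a bad group within two iterations, before any good singleton. Hence no stopping rule returns $S$.*

*Proof of Theorem 1.* Take $\sigma=1$. Split an orthonormal basis into three blocks $E_1,E_2,E_3$ of $b$ columns each and vectors $e_0,\dots,e_b$. Fix a unit vector $u\in\mathbb R^b$ and put $z=E_2u$. The large groups are
$$X_1=E_1,\qquad X_2=\xi E_1+\sqrt{1-\xi^2}\,E_2,\qquad X_3=E_3.$$
The singletons are $x_i=c_iz+\sqrt{1-c_i^2}\,e_i$, with $c_0=\xi$ and $c_i=\xi/\sqrt b$ for $i\ge1$. Only $X_3$ and $x_0$ are bad.

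Since $\sum_ic_i^2=2\xi^2$, the large–large, large–singleton and singleton–singleton parts of $X^*X-I$ have norms at most $\xi$, $\sqrt2\xi$ and $2\xi^2$. These sum to at most $3\xi$. Moreover $P_SX_3=0$, and
$$P_Sx_0=\xi z=\xi(X_2u-\xi X_1u)/\sqrt{1-\xi^2}.$$
Hence $\mu=\xi(1+\xi)/\sqrt{1-\xi^2}\le2\xi$.

Set $t=\xi^2\sqrt b/4$, $s=\xi t/2$, and
$$f=bE_1u+tz+s\sum_{i\ge1}e_i.$$
Each good singleton then has coefficient $s'=s/\sqrt{1-\xi^2/b}$. Also $\bar\beta_2=-\lambda u$ and $\bar\beta_1=(b+\xi\lambda)u$, where $\lambda=(\xi\sqrt b\,s'-t)/\sqrt{1-\xi^2}$ is positive and of order $b$. This proves the second claim.

With probability tending to one, $\|E_l^*\nu\|=(1+o(1))\sqrt b$ for $l=1,2,3$, and $\max_i|x_i^*\nu|=o(\sqrt b)$. On this event $x_0$ has correlation $(2+o(1))s$, while every good singleton has correlation $(1+o(1))s$. Among the large groups, $X_1$ has the largest correlation. The first choice is therefore $x_0$ or $X_1$.

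Selecting $X_1$ changes no singleton correlation. It reduces the correlation of $X_2$ to at most
$$(1-\xi^2/2)(1+\xi^2/4+o(1))\sqrt b,$$
which is below that of $X_3$. The second choice is then $x_0$ or $X_3$. $\square$

Intuitively, refitting on $X_1$ removes some noise from $X_2$, which then looks weaker than a group containing only noise. Meanwhile $x_0$ picks up the signal of $X_2$.

### 3.3 The Polynomial-Time Case

The next obstruction applies to every efficient procedure. It rests on two established conjectures, which we use in their vanishing-advantage form; see [3, Section 2]. The *advantage* of a test is the difference between its acceptance probabilities under two hypotheses.¹

**(PC)** Fix $c>0$. Every randomized polynomial-time test has advantage $o(1)$ in distinguishing $G(n,1/2)$ from the same graph with a clique planted on a uniformly random set of $\omega_n\le n^{1/2-c}$ vertices.

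**(BPC)** The same holds for a random bipartite graph of edge density $1/2$ with polynomially related side sizes $b,N$, and a uniformly planted $r\times k$ biclique with $r\le b^{1/2-c}$ and $k\le N^{1/2-c}$.

A model with two group sizes $a<b$ has *type $(\gamma,\phi)$* if all but a fraction at most $b^{-\phi}$ of its good groups have size $a$ and satisfy $\|\bar\beta_j\|\ge\sigma b^\gamma$.

**Theorem 2.** *Choose a row of the table, assume its conjecture, and fix $\gamma,\phi>0$ in its range.*

| Case | Conjecture | $a$ | Range | Design |
|---|---|---|---|---|
| (i) | BPC | $1$ | $\gamma+2\phi<1/4$ | $\delta\to0,\ \rho\to1,\ \mu\to0$ |
| (ii) | PC | $\sqrt b$ | $\gamma+2\phi<1/4$ | $\delta\to0,\ \rho\to1,\ \mu\to0$ |
| (iii) | PC | $1$ | $2\gamma+\phi<1/2$ | $\delta\to0,\ \rho\to1$ |

*As $b$ runs through large perfect squares, there are an explicit invertible design with $n=d\le b^5$, a budget, and a distribution of $\bar\beta$ with the following properties.*

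1. *With probability tending to one, the model has type $(\gamma,\phi)$, respects the budget, satisfies $\|\bar\beta\|\le\sigma b$, and has the listed design properties.*
2. *Every randomized polynomial-time procedure has $\mathbb EF_1\to0$.*

*Proof of Theorem 2.* Take $\sigma=1$. Let $\zeta>0$ be a sufficiently small constant, and put
$$w=b^\zeta,\qquad\lambda=b^{-\phi}/w,\qquad\theta=1/\ln b,\qquad r=\lfloor\sqrt b/w\rfloor,\qquad q=b/a.$$
The remaining parameters are as follows.

| Case | $k$ | $N$ | $\alpha$ |
|---|---|---|---|
| (i) | $\lfloor\lambda q\rfloor$ | $b^2$ | $1/(w\sqrt q)$ |
| (ii) | $\lfloor\lambda q\rfloor$ | $\lfloor bk/r\rfloor$ | $1/(w\sqrt q)$ |
| (iii) | $\lfloor\lambda r\rfloor$ | $\lfloor bk/r\rfloor$ | $1/(w\sqrt k)$ |

In every case $k\to\infty$ and $\alpha^2k\le w^{-2}$.

**The testing problem.** Under the null hypothesis, $B$ is a $b\times N$ matrix of independent fair bits. Under the alternative, the entries in a random rectangle $R\times K$ are set to one, where $|R|/r\to1$ and $|K|/k\to1$ in probability.

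In case (i), take this to be the problem in (BPC). In the other cases, take a graph on $b+N$ vertices with clique size $r+k\le2r$, and let $B$ record the edges between the first $b$ vertices and the rest. The sizes $|R|,|K|$ are hypergeometric, with means asymptotic to $r,k$ and variances at most their means, so they concentrate as required. In each case the conjecture says that every efficient test has advantage $o(1)$.

**The design.** One *component* of the design uses mutually orthogonal coordinate blocks $E_0,\dots,E_N$ of $b$ columns each. Its small groups split $E_0$ into $q$ groups of size $a$. Its large groups are
$$X_l=\alpha E_0+\sqrt{1-\alpha^2}\,E_l,\qquad l=1,\dots,N.$$
The design is the orthogonal direct sum of $b$ components. It is square and invertible.

**The coefficients.** Choose a component uniformly at random, and draw $R,K$ as under the alternative. Let $H$ be an independent Haar orthogonal $b\times b$ matrix in cases (i) and (ii), and the identity in case (iii). Put $v=\theta H\mathbf 1_R$.

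In the chosen component, give each large group $l\in K$ the coefficient $v/\sqrt{1-\alpha^2}$. Give the small groups, jointly, the coefficient $-\alpha|K|v/\sqrt{1-\alpha^2}$. All other coefficients are zero. The contributions along $E_0$ cancel, leaving
$$f=\sum_{l\in K}E_lv.\tag{2}$$

**Lemma 1.** *The first assertion of Theorem 2 holds, with a budget of $2k$ large groups and $q$ small groups.*

*Proof of Lemma 1.* Within a component, take $E_0$ and any $t$ large groups. Their Gram matrix minus the identity is
$$\begin{pmatrix}0&\alpha\mathbf 1^*\\ \alpha\mathbf 1&\alpha^2(\mathbf 1\mathbf 1^*-I_t)\end{pmatrix}\otimes I_b,$$
whose norm is at most $\alpha\sqrt t+\alpha^2t$. Taking $t\le6k$ gives $\delta\to0$, and hence $\rho\to1$. With probability tending to one, $|K|\le2k$ and
$$\|\bar\beta\|^2=\frac{(|K|+\alpha^2|K|^2)\,\theta^2|R|}{1-\alpha^2}\le b^2.$$

In cases (i) and (ii), every small group of the chosen component is almost surely good whenever $R,K$ are nonempty. A bad large group in that component then satisfies $P_SX_l=\alpha E_0$, and the other components are orthogonal to $X_S$. Thus $\mu=\alpha\sqrt q=1/w\to0$.

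In these two cases $v/\|v\|$ is distributed as $z/\|z\|$ with $z\sim N(0,I_b)$. The Chernoff bound gives $\Pr(\chi_a^2\le ta)\le(et)^{a/2}\le\sqrt{et}$ for $t\le1/e$. For each small group $i$, therefore,
$$\Pr\Big(\|v_i\|<\frac{\lambda\|v\|}{\sqrt q}\Big)\le\Pr(\chi_b^2>4b)+\Pr(\chi_a^2<4\lambda^2a)=O(\lambda).$$
By Markov's inequality, these exceptional groups form a fraction $o(b^{-\phi})$ of the good groups, in probability. So do the large good groups. Every other good group has coefficient norm at least
$$\frac{\alpha|K|\lambda\|v\|}{\sqrt q}=(1+o(1))\,\theta\,b^{1/4-2\phi}w^{-7/2}.$$
This exceeds $b^\gamma$ when $\zeta$ is small.

In case (iii) there are $|R|$ good singletons, and $|K|/|R|=(1+o(1))\lambda=o(b^{-\phi})$. Each good singleton has coefficient of magnitude at least
$$\alpha|K|\theta=(1+o(1))\,\theta\,b^{1/4-\phi/2}w^{-2},$$
which again exceeds $b^\gamma$ when $\zeta$ is small. $\square$

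The next lemma is a version of the rejection sampling device of [4, 12].

**Lemma 2.** *There is a polynomial-time randomized map that sends the bit $1$ to $N(\theta,1)$ and a fair bit to $N(0,1)$, each up to total variation $e^{-\Omega(\ln^2b)}$.*

*Proof of Lemma 2.* Let $h(x)=\min\{2,e^{\theta x-\theta^2/2}\}$, and let $\varphi$ be the standard normal density. Then $\int h\varphi=1-\varepsilon$, where
$$0\le\varepsilon\le\Pr\big(N(\theta,1)>(\ln2)/\theta\big)=e^{-\Omega(\ln^2b)}.$$
Draw standard normals until one is accepted. Use acceptance probability $h(x)/2$ on input $1$ and $1-h(x)/2$ on input $0$. The output densities are $h\varphi/(1-\varepsilon)$ and $(2-h)\varphi/(1+\varepsilon)$. The first is within $O(\varepsilon)$ of $N(\theta,1)$, and their average is within $O(\varepsilon)$ of $\varphi$. Stopping after $b$ draws adds error $e^{-\Omega(b)}$. $\square$

**The reduction.** Given $B$, apply Lemma 2 to each entry to obtain columns $Z_1,\dots,Z_N$. Draw $H$ and choose a component uniformly at random. In that component set $E_l^*y=HZ_l$ for $l\ge1$. Fill all other coordinates of $y$ with independent standard normals.

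Run the selection procedure on $(X,y)$. Accept if a uniformly random member of $\hat S$ lies in the chosen component. Reject otherwise, and also if $\hat S$ is empty.

The entrywise errors total $O(bN)\,e^{-\Omega(\ln^2b)}=o(1)$. Up to this error, under the null hypothesis $y$ is standard normal and independent of the chosen component. The test then accepts with probability at most $1/b+o(1)$.

Under the alternative, by (2), the pair $(\bar\beta,y)$ follows our regression model up to the same error. All good groups lie in the chosen component, so the test accepts with probability at least
$$\mathbb E\frac{|\hat S\cap S|}{\max(1,|\hat S|)}-o(1)\ge\tfrac12\mathbb EF_1-o(1).$$
The advantage must vanish, and so $\mathbb EF_1\to0$. $\square$

Intuitively, the small groups have large coefficients, but their effect on $y$ is canceled by weak large groups. Exposing the cancellation amounts to finding the planted rectangle.

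## 4 Upper Bounds

### 4.1 Exhaustive Search

The following theorem shows that the obstruction is computational. Its first alternative uses only the design conditions of [11].

**Theorem 3.** *Assume one of the following.*

- *$\mu<1$ and $\rho>0$. In this case put $\mathcal V=\{T:\mu(T)\le1\}$ and $\kappa=\rho(1-\mu)$.*
- *$\delta<1$. In this case let $\mathcal V$ consist of the sets within the budget, and put $\kappa=1-\delta$.*

*For $\eta\in(0,1)$ let $L=\ln(32J^2/\eta)$. Let $k$ be the number of good groups that are weak, in the sense that*
$$\|\bar\beta_j\|<15\sigma\psi(d_j,gL)/\sqrt\kappa.$$
*Then with probability at least $1-\eta$, Search satisfies $|\hat S\triangle S|\le4k$.*

*Proof of Theorem 3.* We need two lemmas. The first separates $S$ from the other candidates.

**Lemma 3.** *For every $T\in\mathcal V$ and every $h$, we have $\|(I-P_T)X_Sh\|^2\ge\kappa\|h_{S\setminus T}\|^2$.*

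*Proof of Lemma 3.* Under the second assumption, apply the definition of $\delta$ to $S\cup T$.

Under the first, consider $Q=P_SP_T$ on the span of $X_S$. It is self-adjoint and fixes the span of $X_{S\cap T}$. It therefore preserves the orthogonal complement $V$ of that subspace within the span of $X_S$.

Define $\pi(X_Sh)=\sum_{j\in S\setminus T}\|h_j\|$. This seminorm is a norm on $V$. Since $\mu(T)\le1$, we can write $P_TX_{S\setminus T}h_{S\setminus T}=X_Tx$ with $\sum_j\|x_j\|\le\pi(X_Sh)$. The groups in $S\cap T$ contribute nothing to $\pi$, so
$$\pi(QX_Sh)\le\mu\sum_{j\in T\setminus S}\|x_j\|\le\mu\,\pi(X_Sh).$$
Hence every eigenvalue of $Q$ on $V$ is at most $\mu$.

The vector $z=(I-P_{S\cap T})X_Sh$ lies in $V$ and has coefficients $h_{S\setminus T}$ on $S\setminus T$. Therefore
$$\|(I-P_T)X_Sh\|^2=\|z\|^2-\langle z,Qz\rangle\ge(1-\mu)\rho\|h_{S\setminus T}\|^2.\qquad\square$$

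**Lemma 4.** *For a fixed matrix $M$ of rank at most $r$, with probability at least $1-4e^{-x}$,*
$$\big|\hat N_\sigma(M,y)-\|Mf\|\big|\le5\sigma\|M\|\psi(r,x).$$

*Proof of Lemma 4.* Rescale so that $\sigma=\|M\|=1$. By [10, Lemma 1], a sum of $r$ independent $\chi_1^2$ variables with weights in $[0,1]$ is within $2\sqrt{rx}+2x$ of its mean, except with probability $2e^{-x}$. Apply this to $\|M\nu\|^2$, and apply the Gaussian tail bound to the cross term. With the stated probability,
$$\big|\hat N^2-\|Mf\|^2\big|\le2\psi^2+2\sqrt{2x}\,\|Mf\|.$$
Suppose that $D=|\hat N-\|Mf\||$ is positive. Dividing by $\hat N+\|Mf\|$ gives $D\le2\psi^2/D+2\sqrt{2x}$. Hence $D\le\sqrt2\,\psi+2\sqrt{2x}\le5\psi$. $\square$

We now prove the theorem. When $T=S$, every projection in Figure 1 annihilates $f$ and has rank at most $d(A)$. There are at most $(2J)^u$ pairs $(U,A)$ with $|U|=u$. By Lemma 4, $S$ is accepted except with probability $4\sum_{u\ge1}(2Je^{-L})^u$.

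Next take $T\in\mathcal V$ with $|T|\le|S|$, and suppose that $U=S\setminus T$ has size $u>2k$. More than half of its groups are not weak. Some class therefore contains a set $A$ of more than $u/(2g)$ such groups.

Let $d_0$ be the smallest group size in $A$. Then $d(A)\le2|A|d_0$ and $uL\le2|A|gL$, so
$$\psi(d(A),uL)^2\le2|A|\,\psi(d_0,gL)^2.$$
Let $\Pi$ be the projection associated with $(T,U,A)$ in Figure 1. Since $S\subseteq T\cup U$, the norm $\|\Pi f\|$ is the distance from $f$ to the span of $X_{T\cup(U\setminus A)}$. Lemma 3 gives
$$\|\Pi f\|^2\ge\kappa\|\bar\beta_A\|^2\ge225\sigma^2|A|\,\psi(d_0,gL)^2>100\sigma^2\psi(d(A),uL)^2.$$
By Lemma 4, $T$ is rejected except with probability $4e^{-uL}$.

For each $u$ there are at most $J^u(J+1)^u\le(2J^2)^u$ such sets $T$. The total failure probability is thus at most $8\sum_{u\ge1}(\eta/16)^u<\eta$. Outside the failure event, $|\hat S|\le|S|$ and $|\hat S\setminus S|\le|S\setminus\hat S|\le2k$. $\square$

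Search therefore attains $F_1\to1$ in cases (i) and (iii) of Theorem 2, and in case (ii) whenever $\gamma>1/8$.

### 4.2 Polynomial Time

Pursuit has a similar guarantee, but each error and each weak group is weighted by its squared level.

**Theorem 4.** *Let $\eta\in(0,1)$. Assume that $\delta\le1/5$, $\|\bar\beta\|\le2^p\sigma$, and $\tau_j\ge6\sigma\sqrt p\,\psi(d_j,\ln(4Jp/\eta))$ for all $j$. Then with probability at least $1-\eta$, Pursuit satisfies*
$$\sum_{j\in\hat S\triangle S}\tau_j^2\ \le\ 4\sum_{j\in S:\ \|\bar\beta_j\|<15\tau_j}\tau_j^2.$$

*Proof of Theorem 4.* The vectors $y_t$ are jointly Gaussian with zero cross-covariances, so they are independent $N(f,p\sigma^2I)$ vectors. The matrices used in round $t$ depend only on earlier rounds, and their norms are at most $\sqrt{5/4}$. By Lemma 4, with probability at least $1-\eta$, we have $|\hat u_j-\|M_jf\||\le\tau_j$ for all groups and rounds. We work on this event.

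Write $\tau(T)^2=\sum_{j\in T}\tau_j^2$ and $e_t=\|\bar\beta_{S\setminus I_t}\|$. Let $W^2$ be the sum on the right side of the theorem, without the factor $4$. Then
$$\tau(S\setminus I_t)^2\le W^2+e_t^2/225.\tag{3}$$

In round $t$, put $u_j=M_jf$ and $h=X_{I_{t-1}}^+f-\bar\beta$, extending the first term by zeros. Then $u-\bar\beta=(I-X^*X)h$. For $T=S\cup I_{t-1}\cup I_t$, it follows that $\|(u-\bar\beta)_T\|\le\|h\|/5$. Since $h$ agrees with $u-\bar\beta$ on $I_{t-1}$, we also have $\|h\|^2\le\|h\|^2/25+e_{t-1}^2$. Thus
$$\|(u-\bar\beta)_T\|^2\le e_{t-1}^2/24.\tag{4}$$

If a class does not fill its budget, each good group missed in that class has $\|u_j\|\le3\tau_j$. If it does, its missed good groups $j$ can be matched to distinct selected bad groups $j'$ of the class, and $\|u_j\|\le\|u_{j'}\|+2\tau_j$. Consequently
$$\|u_{S\setminus I_t}\|\le\|u_{I_t\setminus S}\|+3\tau(S\setminus I_t).$$
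Together with (3) and (4), this yields $e_t\le e_{t-1}/\sqrt{12}+3W+e_t/5$. Hence $e_t\le\frac38e_{t-1}+\frac{15}4W$, and by induction $e_t\le2^{-t}\|\bar\beta\|+6W$. In particular, $e_{p-1}$ and $e_p$ are at most $\tau_{\min}+6W$, where $\tau_{\min}=\min_j\tau_j\ge6\sigma$.

Every selected bad group has $\|u_j\|>\tau_j$. Applying (3) and (4) in the last round gives
$$\tau(\hat S\triangle S)^2\le W^2+\frac{e_p^2}{225}+\frac{e_{p-1}^2}{24}\le W^2+\frac{(\tau_{\min}+6W)^2}{20}.$$
If $W=0$, this is less than $\tau_{\min}^2$, so $\hat S=S$. Otherwise $W\ge\tau_{\min}$, and the bound is at most $4W^2$. $\square$

Combining the three theorems locates the computational boundary.

**Corollary 1.** *Fix $\gamma,\phi>0$ and $C\ge5$. Consider models of type $(\gamma,\phi)$ with group sizes $1$ and $b$, with $\delta\le1/5$ for a known budget, and with $n,d,\|\bar\beta\|/\sigma\le b^C$. As $b\to\infty$:*

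1. *Search attains $F_1\to1$ in probability, uniformly over these models.*
2. *If $2\gamma+\phi>1/2$, Pursuit does so in polynomial time.*
3. *If $2\gamma+\phi<1/2$ and (PC) holds, no polynomial-time procedure keeps $\mathbb EF_1$ uniformly bounded away from zero.*

*Proof of Corollary 1.* Take $\eta=1/b$. For singletons the threshold in Theorem 3 is $O(\sigma\sqrt{\ln b})$, so Search makes at most $4b^{-\phi}|S|$ errors for large $b$.

For Pursuit, take $p=\lceil C\log_2b\rceil$ and give singletons the level $\sigma b^\gamma/15$. Give large groups the greater of this level and the smallest level that Theorem 4 permits, which is $\sigma b^{1/4+o(1)}$. Then
$$|\hat S\triangle S|\le|S|\,b^{-\phi+(1/2-2\gamma)_++o(1)}=o(|S|).$$
The last assertion is case (iii) of Theorem 2. $\square$

In this class, one weak group of size $b$ can cost an efficient procedure about $b^{1/2-2\gamma}$ singletons of strength $\sigma b^\gamma$, for $\gamma<1/4$. Under (PC) this exponent is sharp.

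Suppose that we also require $\mu\le1/2$. Under (BPC), the strength that suffices in polynomial time for every $\phi>0$ still has exponent exactly $1/4$. Sufficiency is part 2 of the corollary, and necessity is case (i) of Theorem 2.

## 5 Concluding Remarks

Theorem 2 of [11] bounds the number of errors by a constant times the number of weak groups. Under its design conditions, this form of guarantee can be combined with thresholds adapted to each group's size. Assuming (PC), it cannot be done in polynomial time. Unequal sizes are responsible, since for equal sizes and $\delta\le1/5$, Theorems 3 and 4 agree up to logarithmic factors.

Three questions are not settled here. First, our polynomial-time upper bound needs the isometry condition, and we do not determine the full boundary in $(\gamma,\phi)$ when $\mu<1$ is imposed. Second, hardness for singletons together with $\mu\to0$ uses (BPC), whereas (PC) gives it for groups of size $\sqrt b$. Third, Theorem 2 relies on a few weak groups, so it does not rule out efficient exact recovery at size-adapted thresholds under the conditions of [11] alone.

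## Footnotes

¹ As is customary for these reductions, algorithms and tests may use exact real arithmetic and draw Gaussian and uniform random variables.
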